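# How the Smallest Weight Governs Projective and Newton Centering with a Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund's projective algorithm for the w-center of a polytope, when run with a line search, is Newton's method applied to the weighted logarithmic barrier. Let $W$ be the reciprocal of the smallest normalized weight. Started at the analytic center of a system of $m$ inequalities, the algorithm finds an approximate w-center in $O(W\ln m)$ iterations. We show that this bound is sharp up to a power of $\ln W$, even for systems with $O(\ln W)$ inequalities and bit length polynomial in $\ln W$. The lower bound holds for exact and for sufficiently accurate line searches.

We also show that such examples cannot have much lower dimension. For arbitrary weights, rational data of bit length $L$ in dimension $n$, and an exact line search, the number of iterations is at most $\exp O(\Lambda+\sqrt{\Lambda\ln W})$, where $\Lambda=n\ln(L+\ln W)$. Hence, for data of bit length polynomial in $\ln W$, the count is $W^{o(1)}$ when $n=o(\ln W/\ln\ln W)$, and it can be $W^{1-o(1)}$ with $n\le\log_2W$.

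**Keywords:** w-center, analytic center, Newton method, line search, lower bound.

## I. Introduction

Let $\mathcal X=\{x\in R^n\mid Ax\le b\}$ be bounded, and suppose that the $m$ slacks $s_i(x)=b_i-A_ix$ are all positive at some point. Given positive weights $w_i$ with sum one, the w-center of the system solves

$$P_w:\qquad\text{maximize } F(x)=\sum_{i=1}^m w_i\ln s_i(x).$$

Equal weights give the analytic center. We write $\bar w=\min_i w_i$ and $W=1/\bar w$.

Freund [6] solves $P_w$ by projective transformations. He shows that his search direction is a positive multiple of the Newton direction, so that with a line search his method extends that of Vaidya [11]. Until an approximate center is reached, every iteration raises $F$ by a constant multiple of $\bar w$. The resulting iteration bound is proportional to $W$, although a weight of size $1/W$ can be written with $O(\ln W)$ bits. We ask how much of this dependence is real when the system itself is small.

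Several earlier results bear on the question. Atkinson and Vaidya [3] observe that Newton's method can be very slow when the weights are uneven. They avoid the difficulty by scaling the weights, which takes $O(\sqrt m\log W)$ iterations for integer weights of size at most $W$. Powell [10] proves a lower bound for Karmarkar's algorithm that is linear in the number of constraints. Megiddo and Shub [9] show that interior trajectories started near the boundary can follow the long path of Klee and Minty [8].

The closest lower bound known to us is that of Deza, Nematollahi and Terlaky [5], who bend the central path by repeating redundant constraints. If repetitions are read as weights, their bound is roughly the square root of the total weight, and it concerns methods that stay near the central path. The exponential bounds of Allamigeon et al. [1], [2] also concern path-following methods, and use data of exponential bit length.

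We prove two results. Theorem 3.1 shows that the algorithm with a line search can need $W/(\ln W)^{O(1)}$ iterations from the analytic center of a system with $O(\ln W)$ inequalities. Thus the exponent of $W$ in Freund's bound cannot be lowered even for these very small systems, and the algorithm is exponential in the input length. Theorem 6.1 shows that, with an exact line search and data of bit length $(\ln W)^{O(1)}$, the bound improves to $W^{o(1)}$ in dimension $o(\ln W/\ln\ln W)$.

Section II fixes notation. Section III states the lower bound and constructs most of the system. Section IV follows the iterates, and Section V adds three constraints that let the run begin at the analytic center. Section VI proves the upper bound, and Section VII discusses what remains open.

## II. The Algorithm with a Line Search

We rescale the weights to $v_i=w_i/\bar w\ge1$, so that $\sum v_i=W$, and put $f=WF=\sum v_i\ln s_i$. Let $a_i=-A_i^T$ be the gradient of $s_i$. The Newton direction $d$ at $x$ is characterized by

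$$\sum_i v_i(1-\delta_i)\,a_i/s_i=0,\qquad\text{where }\delta_i=a_i^Td/s_i. \tag{2.1}$$

Multiplying by $d$ shows that the Newton decrement $\lambda$ satisfies

$$\lambda^2=\sum v_i\delta_i^2=\sum v_i\delta_i,\qquad \sum v_i(1-\delta_i)^2=W-\lambda^2. \tag{2.2}$$

By Lemma 6.1 and Remark 2.1 of [6], the algorithm with a line search moves from $x$ to a point $x+td$ with $t>0$. An *$\varepsilon$-line search* returns any point of this ray at which $f$ is within $\varepsilon$ of its maximum on the ray. The search is *exact* if $\varepsilon=0$.

The algorithm monitors a number $\gamma$. Substituting Lemma 6.1(i) of [6] into its definition gives

$$\gamma^2=(W-1)\lambda^2/(W-\lambda^2).$$

So $\gamma\ge\lambda$ when $\lambda\ge1$, and $\gamma\le\lambda$ otherwise. On a bounded system the algorithm cannot stop before it has seen a value $\gamma<1$.

We let $N$ be the number of iterations performed before $\gamma<.08567$ first holds. This is the test for an approximate center in [6], where Remark 7.2 gives

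$$N\le\big\lceil (W-1)(\max F-F(x^0))/.0033\big\rceil. \tag{2.3}$$

If the starting point $x^0$ is the analytic center, then $\sum s_i(x)/s_i(x^0)=m$ for all $x$. The gap in (2.3) is then at most $\ln m$, and $N=O(W\ln m)$.

**Proposition 2.1.** For $\varepsilon\le1$, the slacks returned by an $\varepsilon$-line search differ from those of the exact search by factors $1+O(\sqrt\varepsilon)$.

**Proof:** Call the factors $\rho_i$. Stationarity at the exact maximizer gives $\sum v_i(\rho_i-1)=0$. Hence $\sum v_i(\rho_i-1-\ln\rho_i)\le\varepsilon$, and every term is nonnegative. ∎

## III. A Small System on Which the Bound Is Nearly Attained

Sections III to V prove the following.

**Theorem 3.1. (Lower Bound)** There is a positive integer $\kappa$ with the following property. For every integer $\nu\ge4$, with $T=\nu^\kappa$, there are a bounded system with $n=\nu+2$ and $m=6\nu+5$, and weights with $2^\nu T^{50}\le W\le2^{\nu+1}T^{50}$, such that:

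(i) the data, the weights and the analytic center $x^0$ are rational, of bit length $\nu^{O(1)}$;

(ii) if the algorithm starts at $x^0$ and uses any $T^{-60}$-line search, then $\gamma\ge1$ at each of the first $2^{\nu+1}$ iterates.

In particular, $N\ge W/(\log_2W)^{50\kappa}$.

**Remark 3.1. The idea of the construction.** We make the iterates follow a Klee–Minty path, written as a sequence of folds in the manner of Ben-Tal and Nemirovski [4]. The obstacle is that a Newton step multiplies a very small slack by about $1+t$. The iterates therefore drift away from facets that they ought to follow for exponentially many steps.

To prevent this we replace each facet by a shallow V. The fastest coordinate sweeps back and forth across the V, and at each crossing the line search makes a slack small again. A similar device, in which a fast process keeps interrupting a slow one, appears in Friedmann's lower bound for strategy improvement [7]. A third constraint of larger weight, which we call a gate, selects the facet that is due to be left.

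**Conventions.** We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le K\nu^KY$ for an absolute constant $K$. For positive quantities, $Y\gtrsim X$ means the same. We write $X\approx Y$ if $X=Y(1+O^*(1/T))$. The constants do not depend on $T$ or on the iteration, and $\kappa$ is chosen last, large enough for all of them. Set

$$\eta=T^{-6},\qquad G=T^{14},\qquad C=T^{21},\qquad E=T^{28}.$$

**The core constraints.** The variables are $x=(y_0,\dots,y_\nu,u)$, and we put $c^Tx=y_\nu-u$. Group $0$ consists of the two slacks $u-\eta\varphi$ with $\varphi=\pm y_0$. We regard it as having a single side. For $1\le j\le\nu$, group $j$ has three slacks on each *side* $\sigma=\pm1$:

$$2^{j-1}E-y_{j-1}-\sigma y_j-\eta\varphi,\qquad \varphi\in\{\,y_0-jC,\ \ jC-y_0,\ \ 3(E+2\nu C-\sigma y_j)\,\}. \tag{3.1}$$

The third choice of $\varphi$ is a *gate* and has $v_i=G$. All other core constraints are *plain* and have $v_i=1$.

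**The reference path.** Let $Y_\nu$ increase from $-2^\nu E$ to $2^\nu E$, and define $Y_{j-1}=2^{j-1}E-|Y_j|$. Then $Y_0$ makes $2^\nu$ *passes* across $[-E,E]$. Where two passes meet, $Y_1,\dots,Y_\nu$ are multiples of $2E$, and exactly one of them vanishes and changes sign. A pass is *inner* if it is neither the first nor the last.

Fix an inner pass. Let $\xi=\chi y_0$, with the sign $\chi$ chosen so that $\xi$ runs from $-E$ to $E$ along the pass. Each $Y_j$ is then an affine function $Y_j(\xi)$, and for $j\ge1$ it has a constant sign $\sigma_j$ inside the pass. Let $Y_p$ vanish at the start of the pass and $Y_q$ at its end. Along the pass,

$$|Y_p|=E+\xi,\qquad |Y_q|=E-\xi,\qquad |Y_j|\ge2E\quad(j\ne0,p,q).$$

For a point $x$, put $e_j=y_j-Y_j(\xi)$, so that $e_0=0$.

Let $\Phi(\xi)$ denote the value of $\varphi$ at $Y(\xi)$. The *leader* of group $j$ is the constraint on side $\sigma_j$ with the largest $\Phi$. The larger of the two plain values is $|\xi-\chi jC|$. The gate has value $6\nu C-3\xi$ in group $p$, value $6\nu C+3\xi$ in group $q$, and value at most $-2E$ in the other groups. The leaders therefore change at the following *events*, in the order listed.

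| Event | Position $\xi_0$ | Group | Change of leader | $\alpha$ |
|---|---|---|---|---|
| turn | $-E$ | $p$ | gate to opposite gate | $2-6\eta$ |
| entry | $(\chi q-6\nu)C/4$ | $q$ | plain to gate | $4\eta$ |
| $\nu-1$ switches | $\chi jC$ | each $j\ne p,q$ | plain to plain | $2\eta$ |
| exit | $(\chi p+6\nu)C/4$ | $p$ | gate to plain | $4\eta$ |

Consecutive positions are at least $C$ apart. We use only the events from the entry of the first inner pass to the entry of the last inner pass.

At an event, let $r$ be the old leader of the group $j$ concerned and $h$ the new one. Let $I$ be the set of all leaders just after the event, and let $B=I\cup\{r\}$. Subtracting the two slacks gives the identity

$$s_r-s_h=\alpha(\xi-\xi_0+\zeta e_j) \tag{3.2}$$

for a constant $\zeta$ with $|\zeta|\le1$. At a turn, (3.2) also holds in the notation of the preceding pass, with $\xi_0=E$.

**Proposition 3.1. (Coordinates)**

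(i) If $I$ is the set of leaders between two events of an inner pass, or after its exit, then $(\xi,s_I)$ are affine coordinates on $R^n$. In these coordinates,

$$e_j\lesssim\eta(|\xi|+C)+\max_{i\in I}|s_i|,\qquad \partial e_j/\partial\xi\lesssim\eta,\qquad \partial e_j/\partial s_i\lesssim1.$$

(ii) At an event, the slacks $s_B$ are affine coordinates. We have $\|\partial x/\partial s_i\|\lesssim1/\alpha$ for $i=r,h$, and $\|\partial x/\partial s_i\|\lesssim1$ for the other $i\in B$. Moreover,

$$\partial(c^Tx)/\partial s_r=(1+O^*(\eta))/\alpha,\qquad \partial(c^Tx)/\partial s_h=-(1+O^*(\eta))/\alpha.$$

**Proof:** The slack of the leader of group $j\ge1$ is $-e_{j-1}-\sigma_je_j-\eta\Phi(\xi)$, with the additional term $3\eta\sigma_je_j$ for a gate. At most two leaders are gates. Solving successively for $e_1,\dots,e_\nu$ expresses each $e_j$ as a combination of the quantities $s_i+\eta\Phi_i(\xi)$, $i\in I$, with coefficients of size at most 2. Each of these $\Phi_i$ has slope at most 3 in size and $|\Phi_i(0)|\le6\nu C$. Group 0 determines $u$. This proves (i), and shows that $\partial(c^Tx)/\partial\xi=1+O^*(\eta)$.

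Solving (3.2) for $\xi$ now gives all of (ii) except the last formula. For that formula, apply the same argument to the leaders $B\setminus\{h\}$ just before the event. ∎

We call $x$ *close* to an event if $0<s_i\le10T^{14}$ for all $i\in B$, with one exception. At an event other than a turn, the upper bound for the gate of group $p$ is $10T^{20}$.

A core constraint $l\notin B$ is *near* if $B$ contains a constraint of the same group and side. Otherwise it is *far*.

**Proposition 3.2. (The Other Slacks Are Large)** Let $x$ be close to an event. Then $x$ lies in the box $\Omega=\{\|x\|_\infty\le2^{\nu+1}E\}$. A core constraint $l\notin B$ has $s_l\gtrsim T^{15}$ if it is near and plain, $s_l\gtrsim T^{22}$ if it is a near gate, and $s_l\gtrsim T^{28}$ if it is far. In every case,

$$\sqrt{v_l}\;\partial s_l/\partial s_i\lesssim T^{-15}s_l\qquad(i\in B). \tag{3.3}$$

**Proof:** Identity (3.2) and Proposition 3.1(i) locate $x$ as follows:

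$$\begin{aligned}
&\text{entry or switch:}&&\xi-\xi_0\lesssim T^{20},&&e_j\lesssim T^{20};\\
&\text{exit:}&&-O^*(T^{20})\le\xi-\xi_0\le O^*(T^{26}),&&e_j\lesssim T^{20};\\
&\text{turn:}&&\xi-\xi_0\lesssim T^{22},&&e_j\lesssim T^{22}.
\end{aligned} \tag{3.4}$$

In particular $x\in\Omega$.

Let $l$ be near. Compare it with the member $i$ of $I$ in its group, or with $i=r$ if $l$ is on the old side at a turn. Then $s_l=s_i+\eta(\varphi_i-\varphi_l)$. The values of $\Phi$ listed above show that $\Phi_i-\Phi_l\ge C$ at $\xi_0$. They also show that $\Phi_i-\Phi_l\ge E$ there if $l$ is a gate or the event is a turn.

By (3.4), at least half of each lower bound survives in $\varphi_i-\varphi_l$ at $x$. At an exit we use one more fact: the differences for plain $l$ do not decrease when $\xi$ increases, because all leaders after the exit have slope 1 or 3. This gives the two bounds for near constraints. Their derivatives are $O^*(1)$ by Proposition 3.1(ii).

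If $l$ is far, in group $j$ with leader $i$, then $s_l=s_i+2\sigma_jy_j+\eta(\varphi_i-\varphi_l)$ and $\sigma_jy_j\ge E/2$. Hence $s_l\ge\sigma_jy_j-O(\eta E)\ge E/4$. Its derivatives are $O^*(T^6)$. Since $\sqrt G=T^7$, (3.3) follows in all three cases. ∎

## IV. Analysis of the Iterates

Section V supplies three more constraints. For now we assume that their slacks are positive on $\Omega$, and that their contribution $f_0$ to $f$ satisfies

$$\|\nabla f_0-c\|\lesssim T^{-6},\qquad\|\nabla^2f_0\|\lesssim T^{-42}\qquad\text{on }\Omega. \tag{4.1}$$

All line searches in this section are $T^{-60}$-line searches.

We call $x$ *ready* for an inner pass if its slacks in the set $B$ of the entry satisfy

$$\begin{aligned}
&\text{gate of group }p:&&1.5\,G\le s_i\le5T^{20},\\
&\text{gate of group }q:&&3\eta G\le s_i\le5\eta G,\\
&\text{plain constraints}:&&T^{12}/20\le s_i\le5T^{14}.
\end{aligned} \tag{4.2}$$

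**Lemma 4.1. (One Pass)** Suppose that $x$ is ready for an inner pass and that the next pass is inner. Then $\lambda\ge1$ at each of the next $\nu+2$ iterations, and they lead to a point that is ready for the next pass.

The bounds in (4.2) contain no hidden constants, so errors cannot accumulate from pass to pass. We prepare the proof with two propositions.

At a point close to an event we use the coordinates $s_B$. We write $g_i=\partial f/\partial s_i$, and $d_i=a_i^Td$ for the components of the Newton direction.

**Proposition 4.1. (The Direction)** At a point close to an event, $g_i=v_i/s_i+\pi_i$, where

$$\pi_r=(1+O^*(\eta))/\alpha,\qquad\pi_h=-(1+O^*(\eta))/\alpha,\qquad\pi_i\lesssim1\quad(i\ne r,h).$$

All derivatives $\partial\pi_i/\partial s_k$ are $O^*(T^{-30})$. Furthermore,

$$d_i=\frac{s_i^2}{v_i}\big(g_i+O^*(T^{-30}D)\big),\qquad\text{where } D=\max_{k\in B}\frac{s_k^2|g_k|}{v_k}. \tag{4.3}$$

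**Proof:** By (3.3), the core constraints outside $B$ contribute $O^*(T^{-8})$ to each first derivative of $f$ and $O^*(T^{-30})$ to each second derivative. Together with (4.1) and Proposition 3.1(ii), this gives the statements about $\pi$.

The Newton equations now read $d_i=(s_i^2/v_i)(g_i+O^*(T^{-30}\max_k|d_k|))$. Closeness gives $s_i^2/v_i\lesssim T^{28}$, so $\max_k|d_k|\le2D$. ∎

We mark the data of the next event by primes, so that $B'=I\cup\{h'\}$ and $r'\in I$. Put $\ell=s_{h'}(x)/\alpha'$. By (3.2),

$$\ell=\xi_0'-\xi+s_{r'}/\alpha'+O(\max_j|e_j|). \tag{4.4}$$

**Proposition 4.2. (The Step)** Let $x$ be close to an event. Suppose that $d_r>0$, and that $d_i\lesssim\mu d_r/\alpha$ for all $i\in I$, where $\mu\le T^{-8}$.

(i) The ray $x+td$ meets the hyperplane $s_{h'}=0$ at $t_0\approx\alpha\ell/d_r$.

(ii) Suppose also that for $0\le t\le t_0$, each slack $s_i$, $i\in I$, is at least $\eta v_i$ and obeys its upper bound for closeness to the next event. Then the line search returns $t\approx t_0$. The new point is close to the next event, and there

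$$s_{h'}=\alpha'v_{h'}\big(1+O^*(\eta+T^6\mu)\big).$$

**Proof:** Differentiating (3.2) along the ray gives $d\xi/dt\approx d_r/\alpha$. We may therefore parametrize the ray by $\xi$, and then $ds_i/d\xi\lesssim\mu$ for $i\in I$. Put $\mu_1=\eta+T^6\mu$. Identity (3.2) for the next event gives $ds_{h'}/d\xi=-\alpha'(1+O^*(\mu_1))$, which proves (i).

Consider the segment of the ray on which $0<s_{h'}\le2\alpha'v_{h'}$. Proposition 3.2 gives $s_{h'}(x)\gtrsim T^{14}\alpha'v_{h'}$, so $t\approx t_0$ on this segment. Its points are close to the next event, and hence strictly feasible. At these points Proposition 4.1 gives $g_i'\lesssim T^6$ for $i\in I$, and so

$$\frac{df}{d\xi}=1+O^*(\mu_1)-\frac{\alpha'v_{h'}}{s_{h'}}\big(1+O^*(\mu_1)\big).$$

This derivative vanishes on the segment, at a value of $s_{h'}$ of the stated form. By concavity that point maximizes $f$ on the ray. Proposition 2.1 extends the conclusion to the inexact search. ∎

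**Proof of Lemma 4.1:** We follow the iterations through three stages.

*Stage 1. From the entry to the exit ($\nu$ iterations).* We claim that each iteration reaches the next event, multiplies each slack in $I$ by a factor $\approx1$, and leaves $s_{h'}\approx\alpha'v_{h'}$. A product of $\nu$ such factors lies in $[.9,1.1]$, so the same constants serve throughout the induction.

At the entry or at a switch, $r$ is one of the plain constraints in (4.2). Thus $s_r\gtrsim T^{12}$, and $s_r^2g_r\approx s_r^2/\alpha\gtrsim T^{30}$. For $i\in I$ we have $s_ig_i/v_i\lesssim1+s_i/v_i$. This includes $i=h$, since $s_h/v_h\lesssim\eta$. Also $s_i(1+s_i/v_i)\lesssim T^{28}$. So the maximum $D$ is attained at $r$, and (4.3) gives

$$d_r\approx s_r^2/\alpha,\qquad d_i/s_i\lesssim(1+s_i/v_i)\,T^{-30}d_r\quad(i\in I). \tag{4.5}$$

In particular, Proposition 4.2(i) applies with $\mu=T^{-8}$.

If the next event is a switch, then (3.4) and (4.4) give $\ell\lesssim C$, so $t_0d_r\lesssim T^{15}$. Since $s_i/v_i\lesssim T^{14}$, (4.5) yields $t_0d_i/s_i\lesssim T^{-1}$. Proposition 4.2(ii) proves the claim in this case.

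If the next event is the exit, then $\ell\lesssim T^{26}$ and $t_0d_r\lesssim T^{20}$. By now every plain member of $I$ has joined at a switch and has slack $\approx2\eta$. Hence $s_i/v_i\lesssim T^6$ and $s_i(1+s_i/v_i)\lesssim T^{26}$ throughout $I$. By (4.5), $t_0d_i/s_i\lesssim T^{-4}$, and we may take $\mu=T^{-10}$. This proves the claim, with the sharper estimate $s_{h'}=4\eta(1+O^*(T^{-4}))$.

*Stage 2. From the exit to the turn (one iteration).* Now $r$ is the gate of group $p$, with $G\le s_r\le10T^{20}$, and $s_h=4\eta(1+O^*(T^{-4}))$. The other plain members of $I$ have slack $\approx2\eta$. The gate of group $q$ has slack $\approx\beta\eta G$ for some $\beta\in[3,5]$.

The maximum $D$ is again attained at $r$, and

$$d_r\approx D\approx s_r^2/(4\eta G),\qquad T^{20}\lesssim D\lesssim T^{32}.$$

Therefore (4.3) gives

$$d_h/s_h\lesssim T^{-4},\qquad d_i/s_i=1+O^*(T^{-4})\quad(i\in I,\ i\ne h).$$

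In particular $d_i\lesssim T^8$ on $I$, and we may take $\mu=T^{-8}$. By (3.4) and (4.4), $\ell\approx E$. So $t_0\approx16\eta^2EG/s_r^2$, and $t_0\le17T^2$.

Proposition 4.2(ii) applies. Let $\bar t\le17T^2$ be the step taken. It multiplies $s_h$ by a factor $\approx1$ and the other slacks in $I$ by factors $\approx1+\bar t$. The slack $s_{h'}$ falls from $\approx2E$ to $\approx2G$.

We need a finer estimate at the new point:

$$-1/E\le g'_{h'}\le G/E. \tag{4.6}$$

Consider first the exact maximizer, and let $\Delta s_i$ be the changes in the slacks. Stationarity gives

$$g'_{h'}\,|\Delta s_{h'}|=\sum_{i\in I}g_i'\,\Delta s_i.$$

At a turn every $\pi_i'$ is $O^*(1)$, whereas $v_i/s_i\gtrsim T^4$ for $i\in I$. So $g_i'\approx v_i/s_i$ on $I$. The term $i=h$ is $O^*(T^{-2})$. Each other term lies between $0$ and $1.1v_i$. Since $|\Delta s_{h'}|\approx2E$, we obtain $-O^*(T^{-2})/E\le g'_{h'}\le.6\,G/E$. By Propositions 2.1 and 4.1, the inexact search changes $g'_{h'}$ by $O^*(T^{-30})$. This proves (4.6).

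*Stage 3. From the turn to the next entry (one iteration).* We drop the primes and use the notation of the new pass. The two gates in $B$ have slacks $s_r\approx\beta\eta G(1+\bar t)$ and $s_h\approx2G$. Each plain slack in $B$ is $\approx2\eta(1+\bar t)$ or $\approx4\eta$.

For $i\ne h$ we have $g_i\approx v_i/s_i$, and (4.6) gives $s_h^2g_h/G\lesssim1$. Hence $D\approx s_r$, where $T^8\lesssim s_r\lesssim T^{10}$. By (4.3),

$$d_i\approx s_i\quad(i\ne h),\qquad d_h=(s_h^2/G)\big(g_h+O^*(T^{-30}s_r)\big)\lesssim1.$$

We may again take $\mu=T^{-8}$. Since $\ell\approx E$, we have $t_0\approx2E/s_r$.

For $0\le t\le t_0$, (4.6) gives $-O^*(T^{-2})\le td_h/s_h\le2/\eta$. So the slack of $h$, which is the gate of the new group $p$, stays in $[1.5G,5T^{20}]$.

The plain slacks increase with $t$. At $t\approx t_0$ they have values $\approx2Es_i/s_r$, that is,

$$\approx\frac{4T^{14}}{\beta}\qquad\text{or}\qquad\approx\frac{8T^{14}}{\beta(1+\bar t)}.$$

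These lie in $[T^{12}/20,\,5T^{14}]$. Proposition 4.2(ii) therefore applies, and the gate of the new group $q$ gets slack $\approx4\eta G$. This is (4.2).

Finally, in all three stages $\lambda\ge\sqrt{v_r}\,d_r/s_r\ge1$. ∎

## V. Starting at the Analytic Center

**Lemma 5.1.** One can add three constraints, with rescaled weights $M=2^\nu T^{50}$, $1$ and $1$, so that:

(i) condition (4.1) holds, and the three slacks are positive on $\Omega$;

(ii) the system is bounded, and its data and analytic center $x^0$ are rational, of bit length $\nu^{O(1)}$;

(iii) $\lambda\ge1$ at $x^0$, and one iteration from $x^0$ gives a point that is ready for the first inner pass.

**Proof:** Let $\tilde x$ be the ready point for the first inner pass whose slacks in the three lines of (4.2) are $2G$, $4\eta G$ and $T^{13}$. Put

$$\tilde g=c+\sum_{\rm core}v_ia_i/s_i(\tilde x).$$

*The direction of approach.* Let $z^0$ have components $y_j=j-\nu-1$ and $u=1$. Then $a_i^Tz^0\ge1/2$ for every core constraint, and $c^Tz^0=-2$. The gate of group $q$ makes $\tilde g^Tz^0$ positive, and Proposition 3.2 gives $\tilde g^Tz^0\lesssim T^6$. The $u$-component of $\tilde g$ is $\approx-1$. Increasing the $u$-component of $z^0$ therefore produces a vector $z$ with

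$$\tilde g^Tz=0,\qquad a_i^Tz\ge1/2\ \text{ on the core},\qquad -c^Tz\ge2,\qquad\|z\|\lesssim T^6.$$

*The heavy constraint.* Add the slack $M+c^T(x-\tilde x)$ with weight $M$. Put

$$H=M/(2|c^Tz|),\qquad x^0=\tilde x+Hz,\qquad \tilde d=\tilde x-x^0.$$

Let $\delta_i=a_i^T\tilde d/s_i(x^0)$. The heavy constraint has $s_i(x^0)=M/2$ and $\delta_i=1$. For a core constraint, $s_i(x^0)\ge H/2\gtrsim MT^{-6}$ and $s_i(\tilde x)\lesssim2^\nu E$, so $-1<\delta_i\le-1/2$.

*The two balancing constraints.* With sums taken over the core and the heavy constraint, define

$$\beta=-\sum\delta_i,\qquad\theta=\frac{\sum v_i\delta_i+\beta}{\sum v_i\delta_i^2+\beta^2},$$

$$P=\sum\frac{a_i}{s_i(x^0)},\qquad Q=\sum v_i(1-\theta\delta_i)\frac{a_i}{s_i(x^0)}.$$

Then $1\le\beta\le6\nu+2$ and $\theta=1+O^*(T^{14}/M)$. Hence $\|P\|$ and $\|Q\|$ are $O^*(T^{20}/M)$. Set

$$a''=(Q-P)/(\theta\beta),\qquad a'=-P-a'',$$

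and add the slacks $1+a'^T(x-x^0)$ and $1+a''^T(x-x^0)$, each with weight 1.

Since $P^T\tilde d=-\beta$ and $Q^T\tilde d=\theta\beta^2-\beta$, we have $a'^T\tilde d=0$ and $a''^T\tilde d=\beta$. The two new slacks thus equal $1$ and $1+\beta$ at $\tilde x$. Their gradients are $O^*(T^{20}/M)$, so they vary by $O^*(T^{-2})$ on $\Omega$. The heavy slack is $M(1+O^*(T^{-22}))$ on $\Omega$. Differentiating the three terms of $f_0$ now gives (i).

The equation $P+a'+a''=0$ says that $\sum a_i/s_i(x^0)=0$ over the whole system. Since the $a_i$ span $R^n$, the system is bounded and $x^0$ is its analytic center. The point $\tilde x$ solves a rational linear system of bit length $\nu^{O(1)}$, and the formulas above preserve such a bound. This proves (ii).

The equation $Q+a'+(1-\theta\beta)a''=0$ is (2.1) for the direction $\theta\tilde d$. So this is the Newton direction at $x^0$, and $\lambda^2\ge M\theta^2\ge1$.

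Let $\psi(t)=f(x^0+t\tilde d)$. Since $\tilde g^T\tilde d=0$, we have $\psi'(1)=\beta/(1+\beta)\in(0,1)$. For feasible $t\ge1$, the gate of group $q$ alone gives

$$-\psi''(t)\ge G(H/2)^2/(4\eta G)^2\gtrsim H^2T^{-2}.$$

The exact maximizer therefore has $0<t-1\lesssim T^2/H^2$, and lies within distance $O^*(T^8/H)$ of $\tilde x$. By Proposition 2.1, the point returned satisfies (4.2). ∎

**Proof of Theorem 3.1:** The system of Lemma 5.1 has $6\nu+5$ constraints, and $W=M+2\nu G+4\nu+4\le2M$. There are $2^\nu-2$ inner passes, so Lemma 4.1 applies $2^\nu-3$ times in succession. Hence $\lambda\ge1$, and so $\gamma\ge1$, at the first $(\nu+2)(2^\nu-3)\ge2^{\nu+1}$ iterates. Finally, $2^{\nu+1}\ge W/T^{50}$ and $\nu\le\log_2W$. ∎

## VI. An Improved Bound in Low Dimension

**Theorem 6.1. (Upper Bound)** Let $A$ and $b$ be integral, let $\mathcal X\subset R^n$ be bounded, and let $x^0$ be a rational point with positive slacks. Let $L$ be the total bit length of $A$, $b$ and $x^0$. For arbitrary positive weights, the algorithm with an exact line search has

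$$N\le\exp O\big(\Lambda+\sqrt{\Lambda\ln W}\big),\qquad\text{where }\Lambda=n\ln(L+\ln W).$$

**Remark 6.1. The dimension in Theorem 3.1 is nearly the smallest possible.** Consider a family of problems with $W\to\infty$ and $L=(\ln W)^{O(1)}$. If the exact line search needs $W^{\Omega(1)}$ iterations, then Theorem 6.1 forces $n=\Omega(\ln W/\ln\ln W)$. Theorem 3.1, after its rows are scaled to integers, gives such a family with $n\le\log_2W$.

The proof divides the polytope into a moderate number of cells. Few long steps can start in any one cell, and a run of short steps cannot easily return to a cell it has left.

We first record some facts about an exact step. Put $\Delta_i=t\delta_i$. Stationarity reads $\sum v_i\Delta_i/(1+\Delta_i)=0$. Hence

$$\sum\frac{v_i}{1+\Delta_i}=W,\qquad\sum\frac{v_i\Delta_i^2}{1+\Delta_i}=t\lambda^2. \tag{6.1}$$

The first identity gives $1+\Delta_i\ge1/W$. Put $\omega=4\ln W$. Treating $\Delta_i\ge-1/2$ and $\Delta_i<-1/2$ separately, we get

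$$|\ln(1+\Delta_i)|\le\omega|\Delta_i|,\qquad\Delta_i-\ln(1+\Delta_i)\le\omega\Delta_i^2. \tag{6.2}$$

The second identity and $|\Delta_i|\le t\lambda$ give $t\ge1/(1+\lambda)$. During the first $N$ iterations, $1/12\le\lambda\le\sqrt W$. So the *length* $\ell=t\lambda$ of each of these steps is at least $1/13$.

Two points are in the same *cell* if they have the same vector $(\lfloor\log_2s_i\rfloor)_{i\le m}$.

**Proposition 6.1.** The iterates visit at most $R$ cells, where $R=\exp O(\Lambda)$.

**Proof:** By Cramer's rule there is $K=\exp(L^{O(1)})$ with the following properties.

(a) All slacks on $\mathcal X$ are at most $K$, and those of $x^0$ are at least $1/K$.

(b) For any row set $I$, if $\|b_I-A_Ix\|_\infty<1/K$ for some $x$, then $b_I$ is in the range of $A_I$.

(c) Every $y$ in the range of $A_I$ equals $A_Iz$ for some $z$ with $\|Az\|_\infty\le K\|y\|_\infty$.

Put $\theta=1/(KW)$. At any iterate, one of the intervals $[\theta^{j+1},\theta^j)$, $0\le j\le m$, contains no slack. Let $I=\{i\mid s_i<\theta^{j+1}\}$. We claim that no slack in $I$ decreases in the next step.

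Suppose $I$ is nonempty, and let $\mu=\max_{i\in I}|1-\delta_i|$. By (b), the vector $(s_i(1-\delta_i))_{i\in I}$ is in the range of $A_I$. Choose $z$ for it by (c), and multiply (2.1) by $z$. Since $\sum v_i|1-\delta_i|\le W$ by (2.2), we get

$$\mu^2\le\sum_{i\in I}v_i(1-\delta_i)^2\le\sum_{i\notin I}v_i|1-\delta_i|\,\frac{K\theta^{j+1}\mu}{\theta^j}\le\mu.$$

So $\mu\le1$, and $\delta_i\ge0$ on $I$, as claimed.

A slack outside $I$ remains at least $\theta^m/W$ after the step. By induction, all slacks of all iterates lie in $[\theta^m/W,K]$. The cell of an iterate is thus determined by its position relative to $S=(L+\ln W)^{O(1)}$ hyperplanes. These define at most $(2S+1)^n$ sign patterns in $R^n$. ∎

Fix $\tau\in(0,1]$. A step is *long* if $t\ge\tau$, and *short* otherwise.

**Proposition 6.2.** The first $N$ steps include $O(R\tau^{-1}\ln W)$ long steps.

**Proof:** For a long step, $x+\tau d$ is feasible, so $\tau\delta_i/2\ge-1/2$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we see that the steplength $\tau/2$ already raises $f$ by at least $\tau\lambda^2/4$.

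Suppose that $x^k$ and $x^l$ share a cell, and put $y_i=s_i(x^l)/s_i(x^k)-1$. Then $\ln(1+y_i)\le y_i-y_i^2/4$. Also $\sum v_iy_i=\sum v_i\delta_iy_i$, by (2.1) at $x^k$. Therefore

$$f(x^l)-f(x^k)\le\sum v_i(\delta_iy_i-y_i^2/4)\le\lambda_k^2.$$

Classify the long steps by their starting cell and by $\lfloor\log_2\lambda^2\rfloor$. Comparing the first and last members of a class shows that it has at most $1+8/\tau$ members. There are $O(R\ln W)$ classes. ∎

**Proposition 6.3. (No Quick Return)** Let $Z,U\ge1$ and $\tau=1/(5\omega^2Z^2U^2)$. Suppose that $k<l\le k+Z$, and that each step $j$ with $k\le j<l$ is short and has $\ell_j\le U\ell_k$. Then $x^k$ and $x^l$ are in different cells.

**Proof:** At $x^j$, put $\rho_i=s_i(x^k)/s_i(x^j)$, and define

$$\Psi_j=\sum v_i(\rho_i-1),\qquad D_j=\sum v_i(\rho_i-1-\ln\rho_i).$$

Since $f(x^j)\ge f(x^k)$, we have $\Psi_j\le D_j$. Multiplying (2.1) at $x^j$ by $x^k-x^j$ gives $\sum v_i\delta_i\rho_i=\Psi_j+\lambda_j^2$. The step replaces $\rho_i$ by

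$$\frac{\rho_i}{1+\Delta_i}=\rho_i\Big(1-\Delta_i+\frac{\Delta_i^2}{1+\Delta_i}\Big).$$

Consequently,

$$D_{j+1}=D_j-t_j\Psi_j+\sum\frac{v_i\rho_i\Delta_i^2}{1+\Delta_i}-\sum v_i\big(\Delta_i-\ln(1+\Delta_i)\big).$$

The first two terms on the right total at least $(1-\tau)D_j$. The first sum is nonnegative, and for $j=k$ it equals $t_k\lambda_k^2\ge\ell_k^2/\tau$, by (6.1). The second sum is at most $\omega\ell_j^2$, by (6.2). Since $D_k=0$ and $(1-\tau)^Z\ge1/2$,

$$D_l\ge\frac{\ell_k^2}{2\tau}-\omega ZU^2\ell_k^2\ge1.5\,(\omega ZU\ell_k)^2.$$

If the two points shared a cell, then $\rho_i-1-\ln\rho_i\le(\ln\rho_i)^2$ at $x^l$. The triangle inequality for the $v$-weighted Euclidean norm and (6.2) would give

$$D_l\le\sum v_i(\ln\rho_i)^2\le\Big(\omega\sum_{j=k}^{l-1}\ell_j\Big)^2\le(\omega ZU\ell_k)^2.$$

This contradicts the lower bound. ∎

**Proof of Theorem 6.1:** Let $J$ be a positive integer. Put $U=(13\sqrt W)^{1/J}$ and $Z=(R+1)^J$, and take $\tau$ as in Proposition 6.3. The lengths of the short steps lie in $[1/13,\sqrt W]$. Divide this range into $J$ *levels*, each of ratio $U$.

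Consider a run of at most $Z$ consecutive short steps. By Proposition 6.3, the steps of the highest level in the run start in distinct cells. There are thus at most $R$ of them. Removing them leaves at most $R+1$ runs, each using fewer levels. By induction on the number of levels, the run has at most $(R+1)^J-1$ steps. So there is no run of $Z$ consecutive short steps.

Proposition 6.2 now gives $N=O(ZR\tau^{-1}\ln W)$, and hence

$$\ln N=O\big(J\Lambda+(\ln W)/J\big).$$

Choose $J=\lceil\sqrt{(\ln W)/\Lambda}\,\rceil$. ∎

## VII. Concluding Remarks

**Moderate accuracy.** The lower bound does not depend on a demanding stopping test. With an exact line search, each iteration counted in Theorem 3.1 raises $F$ by at least $.0033\,\bar w$, by Lemma 4.2(i) of [6]. After $2^\nu$ iterations the remaining gap in $F$ is therefore still at least $.0033\cdot2^\nu/W$, which is an inverse polynomial in the dimension.

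**Oscillation of $\gamma$.** Freund reports that $\gamma$ can increase at an iteration. In our example $\gamma\approx T^7$ at every turn, and $\gamma\gtrsim T^{18}$ at the entry that follows. A single run thus contains $2^\nu-3$ increases, each by a factor $\gtrsim T^{11}$.

**Other steplengths.** Both theorems concern the algorithm with a line search. They do not cover the closed-form steplength in Step 5 of [6]. We do not know whether that steplength can need $W^{1-o(1)}$ iterations on $O(\ln W)$ inequalities.

**The remaining gaps.** We have not tried to minimize the power of $\ln W$ in Theorem 3.1. The two dimensions in Remark 6.1 differ by a factor $\ln\ln W$. In fixed dimension, Theorem 6.1 leaves open whether $N$ is bounded by a polynomial in $L$ and $\ln W$.
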